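# Constant-distance flight of fixed wing UAVs on a convex path in wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two fixed wing aircraft circulate on the same closed convex planar path at the same constant airspeed. The wind is constant, nonzero and slower than the aircraft. We prove that their distance can be constant only if they are exactly half a lap apart in time, however weak the wind is. We describe all the convex paths on which the distance is then constant. They exist in every such wind, none of them is an ellipse, and we find the exact condition for flying one within a given bank limit. For every other fraction of a lap, the ratio of the largest to the smallest distance is bounded away from one over all convex paths. As this fraction tends to zero, the best ratio tends to $\sqrt{(1+a)/(1-a)}$, where $a$ is the wind speed divided by the airspeed. This is the square root of the limit on any fixed smooth path.

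## I. INTRODUCTION

Teams of unmanned aerial vehicles (UAVs) often share a closed path around an area that they observe. Tasks such as stereo imaging, or measuring along the line between two vehicles, benefit from a fixed baseline. A fixed wing aircraft in trimmed flight has a constant airspeed, so in wind its ground speed changes along the lap, and the team stretches and contracts. It is natural to ask whether the shape of the path can cancel this effect.

The guidance law of Garcia de Marina, Kapitanyuk, Bronz, Hattenberger and Cao [1] makes that shape a design variable, since it follows general smooth implicit curves in wind. That work proposes combining such curves with rigid formation control. Later algorithms regulate the phases of the aircraft on circles [2] and ellipses [3]. The effect of wind on the relative phase is studied in [4], and equal spacing *in time* is stabilized in [5], [6]. To our knowledge, it has not been asked which paths give a constant spacing *in distance* in wind.

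In still air the question is classical. Its solutions are the bicycle curves [7], which also solve the planar case of Ulam's floating body problem [8]. A circle works for every delay. Zindler [9] found many solutions for a delay of half a lap, and Wegner [10] found noncircular ones for other delays. Only the circle is possible for certain fractions of a lap, among them $1/3$ and $1/4$ [7] and, recently, $1/6$ [11]; see also [12]. We know of no complete classification in still air, and we do not give one.

We show that in a constant nonzero wind, slower than the airspeed, the problem can be solved completely for convex paths. Every delay other than half a lap is impossible, and the half-lap paths are given by an explicit formula. We also determine the bank angle that these paths require, and the least variation of the spacing in the limit of a large team.

Three ideas are borrowed. The equal-speed kinematics of a segment are those of [7], [9]. Our integral identity is a counterpart, with drift, of the center of mass integrals for polygons in [12], [13]. Its incompatibility with convexity is proved with Katona's circle argument [14] from extremal set theory.

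Section II states the problem. Section III contains the half-lap theorem, the classification and the bounds for other delays. Section IV treats the bank limit and ellipses, and Section V concludes.

## II. PROBLEM DEFINITION

Each aircraft obeys the model of [1],
$$\dot p=s\,m(\psi)+w,\qquad \dot\psi=u, \tag{1}$$
where $p\in\mathbb R^2$ is the position, $\psi$ the yaw angle, $m(\psi)=(\cos\psi,\sin\psi)$, $s$ the common airspeed and $w$ the wind.

**Assumption 2.1.** The airspeed and the wind are constant, and $0<\|w\|<s$.

This assumption holds throughout. We choose units and axes so that $s=1$ and $w=(a,0)$, with $0<a<1$. We write $J$ for the rotation by $+\pi/2$, and $x\times y=Jx\cdot y$.

A *convex path* $\mathcal P$ is the boundary of a compact convex set $\Omega$ with nonempty interior. We allow corners, where $\psi$ jumps, because they occur in limits of smooth paths. All aircraft travel counterclockwise; the other direction is a mirror image.

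The ground velocities $m(\psi)+w$ form a circle around the origin, so the yaw is a continuous increasing function of the course. Hence $\mathcal P$ determines a motion $p(t)$, up to a shift of time, and a lap time $T$. Along it,
$$\psi\ \text{is nondecreasing},\qquad \psi(t+T)=\psi(t)+2\pi. \tag{2}$$
Conversely, a $T$-periodic motion satisfying (2) has a monotone tangent direction that turns once. It therefore traces a convex path or, in the degenerate case, runs once back and forth along a segment.

Two aircraft on $\mathcal P$ have positions $p_1(t)=p(t)$ and $p_2(t)=p(t+\Delta)$, with a constant delay $\Delta$. After exchanging them if necessary,
$$\delta:=\Delta/T\in(0,1/2].$$
For neighbors in a team of $N$ aircraft equally spaced in time, $\delta=1/N$. Let $\psi_i$ be the yaw of aircraft $i$, let $m_i=m(\psi_i)$, and put
$$d=p_2-p_1,\qquad \ell=\|d\|,\qquad c=\tfrac12(p_1+p_2),\qquad v=\tfrac12(m_1+m_2)=\dot c-w.$$

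Our goal is to find all pairs $(\mathcal P,\delta)$ for which the separation $\ell$ is constant. We also study how nearly constant it can be made, as measured by
$$R(a,\delta):=\inf_{\mathcal P\ \text{convex}}\ \frac{\max_t\ell(t)}{\min_t\ell(t)}. \tag{3}$$
The ratio in (3) does not change when the path is scaled.

## III. SEPARATION ANALYSIS AND PATH DESIGN

### A. The delay must be half a lap

If the ends of a rigid segment have equal speeds, then either the segment translates or its midpoint moves along it [7, Lemma 3.1]. Here this holds relative to the air. A straight leg flown with a crab angle would give a sideways translation, so we first exclude that case.

**Lemma 3.1.** If $\ell$ is constant on a convex path, then $v$ is parallel to $d$ at almost every time.

*Proof.* Wherever it exists, $\dot d=m_2-m_1$ is orthogonal to both $d$ and $v$. If $m_1\ne m_2$, it follows that $v\parallel d$, and that $m_1$ and $m_2$ are mirror images in the line spanned by $d$.

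If $m_1=m_2$, the aircraft have the same oriented tangent. They then lie on one maximal segment $L\subset\mathcal P$, of length at least $\ell$. There are finitely many such segments, and those of length exactly $\ell$ account for finitely many instants per lap. So let $L$ be longer than $\ell$. It suffices to show that $L\parallel w$, since then $d$ and $v=\dot p_1-w$ are both parallel to $L$.

Let $n$ be the inward unit normal of $L$, and put $w_n=w\cdot n$. The air velocity $m_0$ on $L$ satisfies $m_0\cdot n=-w_n$. Consider the times just after the front aircraft leaves $L$, and those just before the rear aircraft enters it. At these times exactly one aircraft is on $L$. The air velocity of the other differs from $m_0$, so it is the mirror image of $m_0$ in the line spanned by $d$.

As the aircraft off $L$ tends to the endpoint of $L$, that line becomes parallel to $L$. The $n$-component of its ground velocity therefore tends to $w_n+w_n=2w_n$. If $w_n<0$, the front aircraft would cross the supporting line of $\Omega$ on leaving $L$. If $w_n>0$, the rear aircraft would arrive from beyond that line. Hence $w_n=0$. ∎

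The half-lap theorem follows from two evaluations of
$$F:=\int_0^T p(t)\times p(t+\Delta)\,dt.$$

**Lemma 3.2.** If $\ell$ is constant and $v\parallel d$ almost everywhere, then $F=0$.

*Proof.* We have $\|p_{1,2}\|^2=\|c\|^2+\ell^2/4\mp c\cdot d$ and $m_{1,2}=v\mp\dot d/2$. Thus
$$\|p_2\|^2m_2-\|p_1\|^2m_1=\big(\|c\|^2+\ell^2/4\big)\dot d+2(c\cdot d)\,v.$$
Since $v\parallel d$, we have $(c\cdot d)v=(c\cdot v)d=(c\cdot\dot c)d-(c\cdot w)d$. Therefore
$$\|p_2\|^2m_2-\|p_1\|^2m_1=\frac{\mathrm d}{\mathrm dt}\Big[\big(\|c\|^2+\ell^2/4\big)d\Big]-2\,d\,c^\top w. \tag{4}$$
Integrate (4) over a lap. The two terms on the left cancel, because they differ by a time shift. The derivative contributes nothing. Finally,
$$2\,d\,c^\top=p_2p_2^\top-p_1p_1^\top+(p_1\times p_2)J,$$
whose integral is $FJ$. Hence $FJw=0$, and $F=0$ because $w\neq0$. ∎

**Lemma 3.3.** On every convex path, $F>0$ whenever $0<\Delta<T/2$.

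*Proof.* Let $S_t$ be the convex hull of the arc $p([t,t+\Delta])$, and let $|\cdot|$ denote Lebesgue measure. Green's formula gives
$$2|S_t|=\int_t^{t+\Delta}p\times\dot p\,d\tau-p(t)\times p(t+\Delta).$$
Integrating over a lap and using Fubini's theorem, we obtain
$$F=2\Delta|\Omega|-2\int_0^T|S_t|\,dt=2\int_\Omega\big(\Delta-|I_x|\big)\,dx, \tag{5}$$
where $I_x=\{t\in\mathbb R/T\mathbb Z:\ x\in S_t\}$. We show that $|I_x|<\Delta$ for every interior point $x$ of $\Omega$.

The polar angle of $p(t)-x$ is continuous and strictly increasing, and it gains $2\pi$ per lap. Moreover, $t\in I_x$ exactly when this angle gains at least $\pi$ on $[t,t+\Delta]$. In particular, $I_x$ is compact. Two such intervals with disjoint interiors would fill the whole lap, which is impossible since $2\Delta<T$. So any two points of $I_x$ are at circular distance less than $\Delta$. By compactness, all these distances are less than some $\Delta'<\Delta$.

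Now we use Katona's pairing [14]. If $I_x$ is nonempty, fix $t_0\in I_x$. Then $I_x\subset(t_0-\Delta',t_0+\Delta')$. For each $\tau\in[0,\Delta')$, the points $t_0+\tau$ and $t_0+\tau-\Delta'$ are at circular distance $\Delta'$, so at most one of them lies in $I_x$. Hence $|I_x|\le\Delta'<\Delta$, and (5) is positive. ∎

**Theorem 3.4.** Under Assumption 2.1, two aircraft circulating on a convex path can have a constant separation only if $\delta=1/2$. In particular, no aircraft on the path keeps a constant distance to two others.

*Proof.* Lemmas 3.1 and 3.2 give $F=0$, and Lemma 3.3 then excludes $\delta<1/2$. Only one position is half a lap away from a given aircraft. ∎

**Remark 3.5.** For a path that translates with constant velocity $v_0$, such as one attached to a moving target, all our results apply when $w-v_0$ satisfies Assumption 2.1.

### B. The paths with constant separation

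The half-lap paths are described by one function of the direction $\theta$ of the baseline. The formula extends Zindler's construction [9] to wind.

**Theorem 3.6.** Under Assumption 2.1, the convex paths with constant separation $\ell$ are, up to translation, exactly the curves
$$\theta\ \mapsto\ \frac\ell2\left(m(\theta)+\int_0^\theta\frac{w-\sin\gamma(x)\,m(x)}{\cos\gamma(x)}\,dx\right), \tag{6}$$
where $\gamma:\mathbb R\to(-\pi/2,\pi/2)$ is 1-Lipschitz and satisfies
$$\gamma(\theta+\pi)=-\gamma(\theta),\qquad \int_0^\pi\frac{w-\sin\gamma(\theta)\,m(\theta)}{\cos\gamma(\theta)}\,d\theta=0. \tag{7}$$
The yaw rate along (6) is, almost everywhere,
$$u=\frac2\ell\,(1+\gamma')\cos\gamma. \tag{8}$$
For every $a\in(0,1)$ and $\ell>0$, one of these paths is real analytic with positive curvature.

*Proof.* Suppose that $\ell$ is constant, so that $\Delta=T/2$. Put
$$\theta=\tfrac12(\psi_1+\psi_2),\qquad \gamma=\tfrac12(\psi_2-\psi_1-\pi)\in[-\pi/2,\pi/2].$$
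By Lemma 3.1, $m_1$ and $m_2$ are mirror images in the line spanned by $d$. So $2\theta=2\arg d$ modulo $2\pi$ almost everywhere, and every jump of $\psi_1+\psi_2$ is a multiple of $2\pi$. Such a jump is the sum of the jumps of $\psi$ at two points of one lap. It is less than $2\pi$, since otherwise $\mathcal P$ would consist of two segments. Hence $\psi$ is continuous, and $d=\pm\ell\,m(\theta)$ with a fixed sign.

We have $\dot d=2\cos\gamma\,Jm(\theta)$ and $v=-\sin\gamma\,m(\theta)$. Since $\theta$ gains $2\pi$ per lap, the sign is positive, and
$$\dot\theta=\frac2\ell\cos\gamma,\qquad \dot c=w-\sin\gamma\,m(\theta). \tag{9}$$
Both $\theta+\gamma$ and $\theta-\gamma$ are nondecreasing. Thus $\gamma$ is Lipschitz, with $|\dot\gamma|\le\dot\theta=(2/\ell)\cos\gamma$. By Gronwall's inequality, if $\cos\gamma$ vanished once it would vanish identically, and $\theta$ would be constant. Hence $\dot\theta>0$, and $\gamma$ is a 1-Lipschitz function of $\theta$.

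After half a lap, $\theta$ has gained $\pi$, $\gamma$ has changed sign, and $c$ has returned to its value. Integrating (9) with respect to $\theta$ gives (7), and gives (6) for $p_2=c+d/2$.

Conversely, let $\gamma$ be as in the statement, and define time by the first equation of (9). The velocity of (6) is then $w+m(\theta+\gamma+\pi/2)$. This yaw angle is continuous, satisfies (2), and has derivative (8). By (7), the integral in (6) is $\pi$-periodic in $\theta$. So the curve is a closed convex path, and its points at $\theta$ and $\theta+\pi$ are at distance $\ell$. They are half a lap apart because $\cos\gamma$ is $\pi$-periodic.

For the last assertion, take $\sin\gamma=k\cos\theta$ with $0<k<1$. Then $|\gamma'|\le k$, so $u>0$. The crosswind component of the integral in (7) vanishes by symmetry. The other component vanishes when
$$a=\frac{K(k)-E(k)}{k\,K(k)}, \tag{10}$$
where $K$ and $E$ are the complete elliptic integrals of modulus $k$. The right side is continuous, with limits $0$ and $1$ as $k\to0$ and $k\to1$. Hence (10) has a solution. ∎

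**Remark 3.7.** In the last example, $u$ is an affine function of the crosswind coordinate, so the track relative to the air is an Euler elastica. Ardentov et al. [15] showed that two translates of such an elastica are traced by the ends of a rigid segment. Equation (10) selects the elastica that the wind closes into one ground path.

### C. The least variation for other delays

The vector
$$D(t):=\frac{d(t)}\Delta=w+\frac1\Delta\int_t^{t+\Delta}m(\psi)\,d\tau \tag{11}$$
is a moving average of the ground velocity. On a fixed $C^1$ path, the ratio in (3) therefore tends to $(1+a)/(1-a)$ as $\delta\to0$. A path adapted to $\delta$ does better by turning through the tailwind direction quickly enough.

Write $a=\sin\epsilon$ with $0<\epsilon<\pi/2$, and put
$$V=\cos\epsilon=\sqrt{1-a^2},\qquad \psi_0=\pi/2+\epsilon.$$
The yaw angles $\pm\psi_0$ give the crosswind ground velocities $(0,\pm V)$.

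**Lemma 3.8.** There is an odd nondecreasing function $\psi^*$ on $\mathbb R$, equal to $\psi_0$ for large $t$, such that $D^*(t)=w+\int_t^{t+1}m(\psi^*)\,d\tau$ satisfies $1-a\le\|D^*(t)\|\le V$ for all $t$.

*Proof.* *Case $a\ge\sqrt5-2$.* Put $h=(1-a)/(1+a)$. Let $\psi^*=0$ on $[-h/2,h/2]$, and $\psi^*=\psi_0\operatorname{sgn}t$ elsewhere. Then $D^*$ follows the polygonal line through
$$(0,-V),\quad \big(1-a,\,-(1-h)V\big),\quad \big(1-a,\,(1-h)V\big),\quad (0,V).$$
The two middle vertices have squared norm $(1-a)(1+3a^2)/(1+a)\le V^2$, which gives the upper bound. The middle edge is at distance $1-a$ from the origin. The other edges lie on the lines $x/(1+a)\pm y/V=1$, whose squared distance from the origin is $(1+a)^2(1-a)/2$. This is at least $(1-a)^2$, because $a^2+4a\ge1$.

*Case $a<\sqrt5-2$.* Here $a<\epsilon<0.24$ and $V>0.97$. Define $\nu\in(0,\pi)$ by $\sin\nu=(V-a)\nu$. Then
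$$\sqrt{6a}\le\nu\le\pi/2-\epsilon. \tag{12}$$
The first inequality follows from $\nu^2/6\ge1-(\sin\nu)/\nu\ge a$. Since $(\sin x)/x$ decreases, the second is equivalent to $(\pi/2-\epsilon)(1-\tan\epsilon)\ge1$. This product exceeds $1.33\cdot0.755>1$.

Let $\psi^*(t)=2\nu t$ when $|2\nu t|\le\pi/2-\epsilon$, and $\psi^*=\psi_0\operatorname{sgn}t$ elsewhere. By (12), this ramp lasts at least one unit of time. While the window $[t,t+1]$ lies inside the ramp,
$$D^*=w+(V-a)\,m(\mu),$$
where $\mu$ is the yaw at the center of the window. This norm is at most $V$, and it is smallest at the two extreme positions of the window. By symmetry, it remains to treat windows that are entering the ramp.

Let $\lambda\in[0,1]$ be the length of the part already inside, and put $\eta=\nu\lambda$. Then
$$D^*=w+(1-\lambda)\,m(-\psi_0)+\frac{\sin\eta}{\nu}\,m(\eta+\epsilon-\pi/2)=H\,m(\eta-\pi/2)+G\,m(\eta),$$
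where
$$H=VB(\lambda)+a\lambda\sin\eta,\qquad B(\lambda)=(1-\lambda)\cos\eta+\frac{\sin\eta}\nu,$$
$$G=\frac{\sin\eta}{\nu}\Big[a(1+\eta\cot\eta)+V(\eta-\nu)\Big].$$

For the upper bound, note that $\mathrm dD^*/\mathrm d\lambda=2\sin(\eta+\epsilon)\,m(\eta)$. So the derivative of $\|D^*\|^2$ has the sign of $G$. The bracket in $G$ increases with $\eta$, because $(\eta\cot\eta)'\ge-\eta\ge-\pi/2$ and $V>a\pi/2$. Hence $\|D^*\|$ is largest at $\lambda=0$ or $\lambda=1$, where it is at most $V$.

For the lower bound, we show that $H\ge1-a$. We have $B'(\lambda)=-\nu(1-\lambda)\sin(\nu\lambda)\le0$ and $VB(1)=V(V-a)\ge1-a-a^2$. It is therefore enough to prove
$$V\big(B(\lambda)-B(1)\big)+a\lambda\sin\eta\ge a^2. \tag{13}$$
Both terms on the left are nonnegative. If $\lambda\le1/2$, the inequality $\sin(\nu x)\ge x\sin\nu$ on $[0,1]$ shows that the first term is at least
$$V\nu\sin\nu\int_{1/2}^1x(1-x)\,dx=\frac{V(V-a)\nu^2}{12}\ge\frac{V(V-a)}2\,a\ge a^2.$$
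If $\lambda\ge1/2$, we use $\sin x\ge0.9x$ on $[0,\pi/4]$ to obtain
$$\lambda\sin\eta\ge\tfrac12\sin(\nu/2)\ge0.225\sqrt{6a}\ge a.$$
This proves (13). ∎

**Theorem 3.9.** Under Assumption 2.1, $R(a,\delta)>1$ for every $\delta\in(0,1/2)$. Moreover,
$$R(a,\delta)^2\ \ge\ \frac{1-a^2-2\pi\delta/3}{(1-a)^2}, \tag{14}$$
and
$$\lim_{\delta\to0}R(a,\delta)=\sqrt{\frac{1+a}{1-a}}. \tag{15}$$

*Proof.* *Strict inequality.* Suppose that $R(a,\delta)=1$. Take a minimizing sequence of paths, normalized by $T=1$, $p(0)=0$ and $\psi(0)\in[0,2\pi)$. By Helly's selection theorem, a subsequence of the yaw functions converges pointwise, and the corresponding motions converge uniformly. The limit is periodic, satisfies (2), and has constant $\ell$.

By Theorem 3.4, this limit must run once back and forth along a segment. Then $d$ takes values in a line and has mean zero, so it vanishes at some time. Hence $d\equiv0$, and $p$ has period $\delta<1$. This is impossible for such a motion.

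*Lower bound.* The vector $d(t)$ winds once around the origin in a lap. To see this, move its tail $p_1(t)$ linearly to a fixed interior point of $\Omega$; the vector never vanishes during this homotopy. So at some time $D$ points straight upwind. Since $\|D-w\|\le1$, we get $\min\|D\|\le1-a$.

Write $\langle\cdot\rangle$ for the average over a lap. By (2),
$$\big\langle|\psi(\cdot+\sigma)-\psi(\cdot+\tau)|\big\rangle=2\pi|\sigma-\tau|/T.$$
Using (11) and $\cos x\ge1-|x|$, we find
$$\big\langle\|D-w\|^2\big\rangle\ge1-\frac{2\pi}{T\Delta^2}\int_0^\Delta\!\!\int_0^\Delta|\sigma-\tau|\,d\sigma\,d\tau=1-\frac{2\pi\delta}3.$$
Since $\langle D\rangle=0$, the left side equals $\langle\|D\|^2\rangle+a^2$. So $\max\|D\|^2\ge1-a^2-2\pi\delta/3$, and (14) follows.

*Upper bound.* Take $\Delta=1$ and $T=1/\delta$, and fix a small $\zeta>0$. We define an odd yaw function on $[-T/2,T/2]$ and extend it by (2). On $[0,L_1]$ it equals $\min\{\psi^*,\psi_0-\zeta\}$. During the remaining time $L_2=T/2-L_1$, it increases linearly from $\psi_0-\zeta$ to $\pi$.

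The crosswind displacement over a lap is zero by symmetry. For large $L_1$, the displacement along the wind is
$$2\,(C_0+C_1L_1-C_2L_2),$$
where the constants depend only on $a$ and $\zeta$. Here $C_1=a+\cos(\psi_0-\zeta)>0$. The number $-C_2$ is the mean of $a+\cos\psi$ over $[\psi_0-\zeta,\pi]$, so $C_2>0$ for small $\zeta$. For every large $T$ we can therefore choose $L_1$ to close the path, and both $L_1$ and $L_2$ tend to infinity with $T$. The resulting path is convex.

For a window inside $[-L_1,L_1]$, we have $\|D-D^*\|\le\zeta$. On any other window of the lap, the yaw varies by at most $\pi/L_2$ and stays within $\zeta$ of $[\psi_0,2\pi-\psi_0]$, modulo $2\pi$. For yaw angles in that interval, the ground speed lies in $[1-a,V]$. Together with Lemma 3.8, this shows that $\|D\|$ always lies within $\zeta+\pi/L_2$ of $[1-a,V]$.

Letting $T\to\infty$ and then $\zeta\to0$ gives $\limsup_{\delta\to0}R\le V/(1-a)$. With (14), this proves (15). ∎

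**Remark 3.10.** The bound (14) exceeds one when $\delta<3a(1-a)/\pi$. For the remaining $\delta<1/2$, our proof that $R>1$ gives no explicit constant.

**Remark 3.11.** The corners in the construction are not essential. Every convex path is a limit of smooth convex paths, and the motions converge by the same selection argument. Enlarging a smooth path makes its yaw rate as small as desired. So $R$ is unchanged if (3) is restricted to smooth convex paths, of unrestricted size, that obey a given yaw rate limit.

## IV. BANK LIMIT AND CHOICE OF PATH

### A. The exact bank condition

In a level coordinated turn, a bank limit $\phi^*$ gives the turn radius $r=s^2/(g\tan\phi^*)$ relative to the air, where $g$ is the acceleration of gravity. In our units the constraint is $|u|\le1/r$. Put $b=\ell/(2r)$. Since $\gamma$ changes sign after half a lap, (8) turns the constraint into
$$(1+|\gamma'|)\cos\gamma\le b\quad\text{almost everywhere}. \tag{16}$$

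For $1<b<2$, let $\Gamma$ solve
$$\Gamma'=f(\Gamma):=\min\{1,\ b\sec\Gamma-1\},\qquad\Gamma(0)=0.$$
As $0<f\le1$ and $f(0)<1$, we have $0<\Gamma(x)<x$ on $(0,\pi/2]$. Define
$$a^*(b):=\frac{\int_0^{\pi/2}\sin x\,\tan\Gamma(x)\,dx}{\int_0^{\pi/2}\sec\Gamma(x)\,dx}\in(0,1).$$

**Theorem 4.1.** Under Assumption 2.1, a convex path with constant separation $\ell$ and $|u|\le1/r$ exists if and only if either

1. $\ell\ge4r$, or
2. $2r<\ell<4r$ and $a\le a^*\big(\ell/(2r)\big)$.

*Proof.* If $b\ge2$, every path of Theorem 3.6 satisfies (16).

Any $\gamma$ satisfying (7) has a zero $\theta_0$. If $b<1$, then (16) fails near $\theta_0$. If $b=1$, then $|\gamma'|\le\sec\gamma-1$, and Gronwall's inequality gives $\gamma\equiv0$. This contradicts (7), since $w\ne0$.

Now let $1<b<2$. The Lipschitz condition and (16) together say that $|\gamma'|\le f(|\gamma|)$.

For necessity, comparison gives $|\gamma(\theta_0+x)|\le\Gamma(|x|)$ for $|x|\le\pi/2$. Let $y$ be the nondecreasing rearrangement of $|\gamma|$ over an interval of length $\pi$, rescaled to $[0,\pi/2]$. Then $y\le\Gamma$. The same rearrangement of $|\cos\theta|$ is $\sin x$. The first component of (7) and the Hardy–Littlewood rearrangement inequality give
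$$0=\frac12\int_0^\pi(\cos\theta\tan\gamma-a\sec\gamma)\,d\theta\le\int_0^{\pi/2}(\sin x\tan y-a\sec y)\,dx.$$
The derivative of the last integrand with respect to $y$ is $(\sin x-a\sin y)\sec^2y$, which is nonnegative for $0\le y\le x$. We may therefore replace $y$ by $\Gamma$, and this yields $a\le a^*(b)$.

For sufficiency, let $0\le z\le\Gamma(\pi/2)$ and set
$$\gamma_z(\theta)=\min\{z,\ \Gamma(\pi/2-|\theta|)\},\qquad|\theta|\le\pi/2.$$
Extend it by $\gamma_z(\theta+\pi)=-\gamma_z(\theta)$. Then $|\gamma_z'|\le f(|\gamma_z|)$. Since $\gamma_z$ is even, (7) holds for the wind speed
$$\int_0^{\pi/2}\cos\theta\tan\gamma_z\,d\theta\ \Big/\int_0^{\pi/2}\sec\gamma_z\,d\theta.$$
This quantity varies continuously with $z$ from $0$ to $a^*(b)$. ∎

### B. Ellipses

The flights of [1] and the coordination laws of [2], [3] use circles and ellipses. These curves never belong to the family (6).

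**Corollary 4.2.** Under Assumption 2.1, no circle or ellipse gives a constant separation, whatever its orientation and the delay.

*Proof.* Suppose that one does, so that $\delta=1/2$. Let $V_+$ and $V_-$ be the ground speeds in the unit directions $\tau$ and $-\tau$. Then $V_+$ and $-V_-$ are the roots of $X^2-2(w\cdot\tau)X-(1-a^2)$, so
$$\frac1{V_-}-\frac1{V_+}=\frac{2\,w\cdot\tau}{1-a^2}.$$
Integrate this along half of the ellipse. By central symmetry, the two halves cut off by the crosswind diameter take equal times.

So at some instant the aircraft are at the ends of this diameter. Their ground velocities then point in opposite directions and have equal components along $d$. Both are therefore orthogonal to $d$, and the diameter is an axis. It is a minor axis, because $d$ takes every direction. After scaling to $\ell=2$, the ellipse is
$$\rho^2x^2+y^2=1,\qquad \rho=\sqrt{1-e^2},\quad 0\le e<1.$$

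Put $q=\sqrt{1-e^2\cos^2\theta}$. Both points $c\pm m(\theta)$ lie on the ellipse. For $0<\theta<\pi/2$, this gives, with a fixed sign,
$$c=\pm\frac{e\cos\theta}{\rho q}\,\big(-\sin\theta,\ \rho^2\cos\theta\big).$$
Differentiating with respect to $\theta$,
$$m\times c'=\mp\frac{eq}{\rho}\sin\theta,\qquad c_y'=\mp\frac{e\rho\,(1+q^2)}{q^3}\cos\theta\sin\theta.$$
On the other hand, (9) gives $m\times c'=-a\sin\theta\sec\gamma$ and $c_y'=-\sin\theta\tan\gamma$. Hence
$$a\sec\gamma=\frac{eq}\rho,\qquad |\tan\gamma|=\frac{e\rho\,(1+q^2)}{q^3}\cos\theta.$$
Letting $\theta\to\pi/2$ gives $\gamma\to0$ and $a=e/\rho$, so $e>0$. But then $\sec\gamma=q<1$ on $(0,\pi/2)$, which is impossible. ∎

### C. A numerical illustration

The aircraft in [1] flew at $11$ m/s with a bank limit of $45^\circ$, in a wind of about $5$ m/s. These values give $r\approx12.3$ m and $a=5/11$. The following figures are consequences of the model (1); we report no flight tests.

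By Theorem 4.1, a pair of these aircraft can hold a baseline of $50$ m in any constant wind below the airspeed, on a path designed for that wind. The analytic path of Theorem 3.6 has $k\approx0.8$ when $a=5/11$. Its signed distance function is smooth near the path, so it can serve there as the implicit function for the law of [1].

For ten aircraft equally spaced in time, (14) shows that the largest distance between neighbors is at least $1.4$ times the smallest, on every convex path. As the team grows, the ratio on a fixed circle or ellipse tends to $8/3\approx2.67$, while the best ratio over convex paths tends to $\sqrt{8/3}\approx1.63$.

## V. CONCLUSIONS

In a constant nonzero wind below the airspeed, aircraft that share a convex path and a constant airspeed can hold a fixed distance only in pairs that are half a lap apart. We have found all the convex paths that allow this, together with the exact bank condition. For a large team, the best convex design reduces the ratio of the extreme spacings to the square root of its value on a fixed smooth path.

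Two questions remain. We do not know whether a nonconvex simple path can give a constant separation at another delay. We have also not studied convergence to the half-lap delay, for which the level set method of [2] is a natural candidate.
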